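\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{How Much Rollback Does Reliable Age-Based Gossiping Need? Sharp Limits for Fully-Connected Networks at High Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully-connected gossip network of $n$ nodes that store one packet each and are fed by a reliable and an unreliable source. The gap rule of Kaswan and Ulukus trades freshness for reliability by letting nodes roll back to older versions. We ask whether the same trade-off is possible with less rollback. Let the average fraction of nodes with unreliable packets be at most $f$. For fixed rates and $f\to0$, uniformly in $n\geq1/f$, we determine the largest saving in version age over the reliable-only network, including its leading constant, for every limit on the depth of a rollback. Without a limit, the saving has order $f\ln(1/f)$. Centralized protocols that never roll back match it to leading order if and only if the rate of the reliable source is at most the gossip rate of a node. When the reliable source is faster, they retain only an explicit fraction of the saving. In that case, protocols that never roll back and use only local information save at best $(1+o(1))f\ln(1/f)/\ln\ln(1/f)$, a vanishing fraction of what the gap rule saves.
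\end{abstract}

\section{Introduction}

Consider a set $\mathcal N=\{1,\ldots,n\}$ of nodes that follow a changing event ($E$). A reliable source ($R$) and an unreliable source ($U$) observe the event and send packets to the nodes. Every node stores a single packet, which it passes on to randomly chosen nodes. The event changes at rate $\lambda_E$, the sources transmit at total rates $\lambda_R$ and $\lambda_U$, and each node gossips at rate $\lambda$. The version age $X_i(t)$ of node $i$ counts the versions by which its packet lags behind the event \cite{yates}. Its status $S_i(t)$ is $1$ if this packet came from $U$, and $0$ otherwise. We write $x$ and $F$ for the long-term network averages of $X_i$ and $S_i$.

Kaswan and Ulukus \cite{KU} proposed the following protocol, which we call the \emph{gap rule} with parameter $G$:
\begin{itemize}
\item Of two packets with the same status, a node keeps the newer one.
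\item Of a reliable and an unreliable packet, it keeps the unreliable one only if that packet is more than $G$ versions newer.
\end{itemize}
This rule protects a node in two ways. The node may decline a newer packet, and it may also \emph{roll back}, that is, replace its packet by an older one. Rollback violates the monotonic reads guarantee of replicated data stores \cite{terry}, and it is troublesome for a node that has already acted on the newer version. We say that a protocol has \emph{depth} at most $D$ if no replacement lowers the version of a node by more than $D$. The gap rule has depth $G$. Our question is how far the depth can be reduced, by any protocol, before the trade-off suffers.

Let $x_R$ be the version age when all unreliable packets are ignored. It grows as $(\lambda_E/\lambda)\ln n$, and the unreliable source can lower it only by an amount bounded in $n$. The trade-off is therefore described by the saving
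\begin{align}\label{eq:Gamma}
\Gamma_D(f)=\sup\{x_R-x:\ \text{protocols of depth at most $D$ with } F\leq f\}.
\end{align}
Here decisions may depend on the past of the entire network. We write $\Gamma^{\rm loc}_D(f)$ for the same supremum over local protocols, in which nodes learn only from the messages they receive, although these may carry arbitrary headers. Put
\begin{align}\label{eq:ab}
L=\ln\frac1f,\qquad a=\ln\Big(1+\frac{\lambda_R}{\lambda_E}\Big),\qquad b=\ln\Big(1+\frac{\min\{\lambda,\lambda_R\}}{\lambda_E}\Big).
\end{align}
For fixed rates, $f\to0$ and $n\geq1/f$, we prove that
\begin{align}\label{eq:summary}
\Gamma_\infty(f)\sim\frac{fL}{b},\qquad \Gamma_0(f)\sim\frac{fL}{a},\qquad\text{and, if }\lambda_R>\lambda,\quad \Gamma_0^{\rm loc}(f)\sim\frac{fL}{\ln L}.
\end{align}
Theorems~\ref{thm:main} and~\ref{thm:local} also cover all intermediate depths.

The gap rule was analyzed for $G\in\{0,1\}$ in \cite{KU01} and for every $G$ in \cite{KU}. The latter work derives recursions for $F$ and $x$, and shows that $F$ decreases to zero and $x$ increases as $G$ grows. Neither work gives a converse for general protocols or restricts rollback. Related studies concern packets that are corrupted in transit \cite{mutation}, optimal transmission to gossiping receivers \cite{hasan}, and version staleness in replicated stores \cite{bailis}; see also the survey \cite{survey}. To our knowledge, the cost of limiting rollback has not been bounded before. We borrow the time-reversed description of gossip from Maranzatto and Michelen \cite{MM}. The description of spreading on a complete graph by independent exponential holding times is classical, see for example \cite{janson}, as are the birth process martingales that we use.

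Section~\ref{sec:model} describes the spread of each version by birth processes. Section~\ref{sec:analysis} proves the converse bounds, constructs protocols that meet them, and deduces the two theorems. The main idea is that a node which cannot give up an unreliable packet also cannot relay the older reliable ones. The resulting delay at other nodes cancels most of its own gain. Section~\ref{sec:num} evaluates the leading constants.

\section{System Model and Birth Process Characterization}\label{sec:model}

We use the network of \cite{KU}. Versions $w=1,2,\ldots$ are born at the points $s_1<s_2<\cdots$ of a Poisson process of rate $\lambda_E$. The sources $R$ and $U$ send the current version to each node at rates $\lambda_R/n$ and $\lambda_U/n$. Each node sends its stored packet to each other node at rate $\lambda/(n-1)$. All these Poisson processes are independent. Initially every node holds a reliable packet of version $0$.

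At each transmission, a \emph{protocol} decides whether the receiver keeps its packet or replaces it by the incoming one. The decision may use the whole history of the system and an independent random seed. The protocol is \emph{local} if the decision uses only the seed and the history of the receiver. The history of a node lists the times, partners and contents of its own transmissions and receptions. The history of a source lists its own transmissions and the past of the event. A sender may attach any function of its history as a header, but a header is not a packet and does not count towards $X_i$ or $S_i$. Transmissions are one-way. Since limits need not exist for a general protocol, we set
\begin{align}
x=\liminf_{t\to\infty}\frac1{nt}\int_0^t\sum_i\E X_i(u)\,du,\qquad F=\limsup_{t\to\infty}\frac1{nt}\int_0^t\sum_i\E S_i(u)\,du.
\end{align}

A \emph{chain} is a sequence of transmissions at increasing times in which each receiver is the next sender. A source packet is \emph{available} to node $i$ at time $t$ if its transmission starts a chain that ends at $i$ by time $t$. The initial packet is always available. We begin with the simple observation that, when rollback is unrestricted, the gap rule cannot be improved.

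\begin{proposition}\label{prop:gap}
For $p\in[G,G+1]$, the gap rule with parameter $G$ minimizes $X_i(t)+pS_i(t)$ over all protocols, on every sample path. If $f>0$ is at most the value of $F$ for $G=0$, then $\Gamma_\infty(f)$ is attained by a random choice between two gap rules with consecutive parameters.
\end{proposition}

\begin{Proof}
Give a packet of version $v$ and status $S$ the rank $v-(G+\frac12)S$. The gap rule keeps the packet of higher rank. By induction over transmissions, each node holds an available packet of highest rank. Let $v_R$ and $v_U$ be the newest available reliable and unreliable versions, with $v_U=-\infty$ if there is none. The node thus holds $v_U$ if $v_U-v_R\geq G+1$, and $v_R$ otherwise. This minimizes $X_i+pS_i$ among available packets, and no protocol can give the node any other packet.

By \cite[Lemma~1]{KU}, $F$ decreases to $0$ as $G\to\infty$. Hence some mixture of the rules $G$ and $G+1$ has $F=f$. Both rules are minimizers for $p=G+1$, so no protocol with $F\leq f$ has smaller $x$.
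\end{Proof}

From now on we rescale time so that $\lambda=1$. The letters $C$ and $c$ denote positive constants that depend only on the rates and may change from line to line. We assume that $f$ is sufficiently small in terms of the rates, and that $n\geq1/f$. Set
\begin{align}
\beta=\frac1{n-1},\quad \kappa=\frac{\lambda_R}{n\beta},\quad \nu=\frac{\lambda_U}{n\beta},\quad \mu=\lambda_R+\lambda_U,\quad J=\Big\lceil\frac{5L}{b}\Big\rceil .
\end{align}

Given a set of nodes and sources and a time $s$, a node is \emph{reached} from this set if it belongs to it, or if a chain starting after time $s$ has led from the set to the node. For $\alpha\geq0$, an \emph{$\alpha$-process} is the birth process on $\{0,\ldots,n\}$ with rates $q_z=\beta(n-z)(\alpha+z)$. The number of nodes reached from $R$ and any given set of nodes is a $\kappa$-process. With both sources it is a $(\kappa+\nu)$-process. If $Z$ is an $\alpha$-process started at $z$, with $\alpha>0$, summing its mean holding times gives
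\begin{align}\label{eq:phi}
\varphi_\alpha(z):=\E\int_0^\infty\Big(1-\frac{Z(t)}n\Big)dt=\frac1{n\beta}\sum_{i=z}^{n-1}\frac1{\alpha+i}.
\end{align}
Since $n\beta>1$ and $\kappa\geq\lambda_R/2$, for $0\leq z\leq z+y\leq n$ we have
\begin{align}\label{eq:phidiff}
\varphi_\kappa(z)-\varphi_{\kappa+\nu}(z+y)\leq\frac y{\kappa+z}+\sum_{i\geq z}\frac{\nu}{(\kappa+i)^2}\leq C\,\frac{y+1}{z+1}.
\end{align}

We will also look backwards from a node $i$ and a time $t$, as in \cite{MM}. Let $N(u)$ be the number of nodes from which $i$ is reached during $(t-u,t]$. By time reversal, $N$ is a $0$-process started at $1$. Given the transmissions between nodes, the packets of $R$ and $U$ that are available to $i$ at time $t$ form independent Poisson processes. Their intensities at time $t-u$ are $\lambda_RN(u)/n$ and $\lambda_UN(u)/n$.

\begin{proposition}\label{prop:growth}
The following estimates hold.
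\begin{itemize}
\item[(a)] Let $Z$ be an $\alpha$-process started at $0$. If $0<r<\alpha$ and the integer $z\geq0$ satisfies $2z+1+r\leq n$, then
\[
\Prob(Z(t)\leq z)\leq\frac{\alpha}{\alpha-r}\Big[e^{1-t}\Big(1+\frac z{\alpha-r}\Big)\Big]^r .
\]
\item[(b)] Let $Z$ start at $z_0>0$ and increase by unit jumps at rate at most $Z(t)$. Then $\E Z(t)\leq z_0e^t$ and $\E Z(t)^2\leq z_0(z_0+1)e^{2t}$. For every integer $j\geq1$ and $A>0$,
\[
\Prob\Big(\sup_te^{-t}Z(t)\geq A\Big)\leq\Big(\frac{z_0+j}{A}\Big)^j .
\]
\item[(c)] Let $Z$ be an $\alpha$-process started at $z_0\geq1$, and let $u>0$. With probability at least $1-e^{-z_0u/8}$, we have $Z(t)\geq\min\{n/2,\,z_0e^{t-3-u}\}$ for all $t$.
\end{itemize}
\end{proposition}

\begin{Proof}
(a) Put $\eta=\beta r(n+\alpha-r)\geq r$. Then $1-\eta/q_i=(1-\frac r{n-i})(1-\frac r{\alpha+i})$. The Chernoff bound for the sum of the holding times in $0,\ldots,z$ gives
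\[
\Prob(Z(t)\leq z)\leq e^{-rt}\prod_{i=0}^z\Big(1+\frac r{n-i-r}\Big)\prod_{i=0}^z\Big(1+\frac r{\alpha-r+i}\Big).
\]
The first product is at most $\exp(r(z+1)/(n-z-r))\leq e^r$. In the second, the factor $i=0$ equals $\alpha/(\alpha-r)$, and the other factors contribute at most $(1+z/(\alpha-r))^r$.

(b) The process $e^{-jt}Z(Z+1)\cdots(Z+j-1)$ is a nonnegative supermartingale. The moment bounds are the cases $j=1,2$, and the last bound follows from the maximal inequality.

(c) For $z_0\leq i<n/2$ we have $q_i\geq i/2$ and $1/q_i\leq1/i+1/(n-i)$. The mean time to pass a level $z<n/2$ is therefore at most $\ln(z/z_0)+2$. At $\eta=z_0/8$, the moment generating function of the centered holding time in state $i$ is at most $e^{\eta^2/q_i^2}$, and $\sum_i\eta^2/q_i^2\leq z_0/8$. By Doob's inequality, with probability at least $1-e^{-z_0u/8}$ no partial sum of these centered times exceeds $1+u$. On that event, $Z(t)=z<n/2$ implies $t\leq\ln(z/z_0)+3+u$.
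\end{Proof}

Let $\cK_w(t)$ be the set of nodes reached from $R$ during $(s_w,t]$. Let $\cQ_w(t)$ be the set reached from either source during this interval. Their sizes are $K_w(t)$ and $Q_w(t)$, and both sets decrease with $w$. Under every protocol, the holders of versions at least $w$ lie in $\cQ_w$, and the reliable ones among them lie in $\cK_w$. When unreliable packets are ignored, these holders are exactly $\cK_w$, so $x_R=\lambda_E\varphi_\kappa(0)$. Note that Proposition~\ref{prop:growth}(b) applies to $N$ and to $\mu+Q_w(s_w+\cdot)$. The quantity
\begin{align}
\omega_w(d)=\frac1n\int_0^\infty|\cQ_{w+d}(t)\setminus\cK_w(t)|\,dt
\end{align}
bounds the help that versions $w+d$ and later can give in bringing nodes up to version $w$. It is independent of the past at time $s_w$.

\begin{proposition}\label{prop:tails}
For integers $0\leq k,d\leq J$ and $1\leq m\leq n/4$,
\[
\Prob\big(K_w(s_{w+k})<m\big)\leq(Lm)^Ce^{-ak},\qquad \E\,\omega_w(d)\leq\min\big\{C,\ L^Ce^{-bd}+C/n\big\}.
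\]
\end{proposition}

\begin{Proof}
The difference $s_{w+k}-s_w$ is independent of the process $K_w(s_w+\cdot)$, and $\E e^{-r(s_{w+k}-s_w)}=(1+r/\lambda_E)^{-k}$. Take $r=(1-1/L)\kappa\geq(1-2/L)\lambda_R$. By concavity, $\ln(1+r/\lambda_E)\geq(1-2/L)a$, so this expectation is at most $Ce^{-ak}$. Proposition~\ref{prop:growth}(a) now gives the first bound.

After time $s_{w+d}$, the size of $\cQ_{w+d}\cup\cK_w$ is a $(\kappa+\nu)$-process started at $K=K_w(s_{w+d})$. Hence $\E\,\omega_w(d)\leq C\,\E[1/(1+K)]\leq C$ by \eqref{eq:phi} and \eqref{eq:phidiff}. For every integer $\ell\geq1$,
\begin{align}\label{eq:recip}
\frac1{1+K}=\sum_{z\geq K}\frac1{(z+1)(z+2)}\leq\frac1\ell+\sum_{z<\ell}\frac{\one\{K\leq z\}}{(z+1)^2}.
\end{align}
Take $\ell=\lfloor n/4\rfloor$ and $r=(1-1/L)\min\{\kappa,1\}$. The argument above gives $\Prob(K\leq z)\leq L^C(1+z)^re^{-bd}$ for $z<\ell$. Since $\sum_{z\geq0}(1+z)^{r-2}\leq1+L$, the second bound follows.
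\end{Proof}

\section{Rollback and Version Age Analysis}\label{sec:analysis}

We account for the saving one version at a time. Fix integers $0\leq k\leq d\leq J$ and $m\geq1$. Assume that the protocol has depth at most $d-k$, or else that $k=0$, in which case the protocol is arbitrary. Relative to version $w$, call a packet \emph{near} if its version lies in $[w,w+d)$, and \emph{far} if its version is at least $w+d$. Let
\[
B_w=\{K_w(s_{w+k})<m\}
\]
be the event that the reliable packets have a slow start. We define a growing set $\cM_w(t)$, of size $M_w(t)$, which follows the reliable packets while allowing for the nodes that must refuse them:
\begin{itemize}
\item Up to time $s_{w+k}$ we set $\cM_w=\cK_w$. On $B_w$ we do so at all times.
\item Otherwise, after $s_{w+k}$, a transmission from $\cM_w\cup\{R\}$ adds its receiver to $\cM_w$, with one exception. The receiver is not added if it holds a far packet just before the transmission and the sender is outside $\cK_{w+k}\cup\{R\}$.
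\end{itemize}
Let $Y_w(t)$ count the holders of far packets outside $\cM_w(t)$. Let $\theta_w$ be the first time at which $K_{w+k}=n$. Define
\begin{align}
\gamma_w&=\frac1n\int_{s_w}^\infty(M_w+Y_w-K_w)\,dt,\\
u_w&=\frac1n\int_{s_w}^{\theta_w}\#\{\text{nodes with an unreliable packet of version }w\}\,dt,\qquad \bar u_w=\sum_{v=w}^{w+J-1}u_v .
\end{align}
For a sequence of random variables we write $\langle\gamma_w\rangle=\limsup_{W\to\infty}W^{-1}\sum_{w\leq W}\E\gamma_w$.

\begin{proposition}\label{prop:account}
The set $\cM_w$ contains every holder of a reliable packet of version at least $w$, and
\begin{align}\label{eq:incl}
\cK_{w+k}\cup(\cK_w\setminus\cQ_{w+k})\subseteq\cM_w\subseteq\cK_w .
\end{align}
Moreover,
\begin{align}\label{eq:account}
x_R-x\leq dF+\lambda_E\langle\gamma_w\rangle,\qquad \lambda_E\langle\bar u_w\rangle\leq JF.
\end{align}
\end{proposition}

\begin{Proof}
The statements about $\cM_w$ are clear up to time $s_{w+k}$. They are also clear on $B_w$, which always occurs if $k=0$. In the remaining case we use induction over transmissions.

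Suppose that a node accepts a reliable packet of version at least $w$. Its sender is in $\cM_w\cup\{R\}$. If the node held a far packet, the depth limit forces the new version to be at least $w+k$, so the sender is in $\cK_{w+k}\cup\{R\}$. In either case the node joins $\cM_w$. The inclusions $\cK_{w+k}\subseteq\cM_w\subseteq\cK_w$ follow directly from the definition. A node entering $\cK_w\setminus\cQ_{w+k}$ holds no far packet, and its sender lies in $\cK_w\setminus\cQ_{w+k}\subseteq\cM_w$. It therefore joins $\cM_w$, which proves \eqref{eq:incl}.

Let $X_i^R$ be the age of node $i$ when unreliable packets are ignored. At any time, $\sum_i(X_i^R-X_i)$ is the sum over $w$ of the number of nodes with version at least $w$, minus $K_w$. Such a node lies in $\cM_w$, or is counted by $Y_w$, or holds an unreliable near packet. A packet is near for at most $d$ values of $w$. Thus
\begin{align}\label{eq:pointwise}
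\sum_i(X^R_i-X_i)\leq d\sum_iS_i+\sum_w(M_w+Y_w-K_w).
\end{align}

It remains to exchange averages over time and over versions. After division by $n$, the integrands of $\gamma_w$ and $u_w$ are bounded by $1$ in absolute value and vanish outside $[s_w,\theta_w]$. The length $\theta_w-s_w$ is independent of $s_w$ and has the law of a fixed square-integrable variable $\vartheta$. Suppose we replace the integral over $[0,t]$, summed over all $w$, by the integral over all times, summed over $w\leq\lambda_Et$. If $V_E(t)$ is the version of the event at time $t$, the expectation changes by at most
\[
\E\vartheta\;\E\big|V_E(t)-\lfloor\lambda_Et\rfloor\big|+\lambda_E\E\vartheta^2/2=o(t).
\]
Averaging \eqref{eq:pointwise} therefore gives the first part of \eqref{eq:account}. The same exchange gives $\lambda_E\langle u_w\rangle\leq F$, and hence the second part.
\end{Proof}

We now show that far packets are of little use unless the reliable packets have a slow start. For a parameter $T\in[4,\sqrt L]$, we fix from here on
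\begin{align}\label{eq:param}
j=\lceil2L\rceil+2,\qquad A=e(\mu+j),\qquad m=\lceil ATe^{T+4}\rceil .
\end{align}
Then $m=e^{O(\sqrt L)}$ and $8j\leq m\leq n/(4j)$.

\begin{proposition}\label{prop:block}
If $k\leq2L/b$, then $\E[\gamma_w\one_{B_w^c}]\leq(C/T)\,\E\bar u_w+Cf$.
\end{proposition}

\begin{Proof}
Condition on the past at time $s_{w+k}$, suppose that $B_w$ fails, and move the time origin to $s_{w+k}$. The integrand of $\gamma_w$ is zero before this time. Write $M,Y,K$ for $M_w,Y_w,K_w$, and $Q$ for $Q_{w+k}$. Put $z_0=K(0)\geq m$ and $t_*=4+\ln(n/(2z_0))>0$. Let $\zeta$ be the first time $t$ at which
\[
\mu+Q(t)>K(t)/T,\qquad\text{or}\qquad t\geq t_*\ \text{ and }\ K(t)<n/2 .
\]
By Proposition~\ref{prop:growth}(b) and (c), except with probability $2e^{-j}$, we have $\mu+Q(t)\leq Ae^t$ and $K(t)\geq\min\{n/2,z_0e^{t-4}\}$ for all $t$. This minimum equals $n/2$ for $t\geq t_*$. It is at least $z_0e^{t-4-T}\geq ATe^t$ for $t\leq t_*+T$. Therefore
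\begin{align}\label{eq:zeta}
\Prob(\zeta\leq t_*+T)\leq2e^{-j}\leq f.
\end{align}
For $t\leq\zeta$ we have $Q\leq K/T+1\leq K/2$, so \eqref{eq:incl} gives
\begin{align}\label{eq:compare}
M\geq K-Q\geq K/2\geq Q\geq Y .
\end{align}
For $t<\zeta$ it also follows that $(\kappa+Q)/(\kappa+M)\leq2/T$.

The $Y$ holders of far packets outside $\cM_w$ can be added to $\cM_w$ only by $R$ or by a node of $\cK_{w+k}\subseteq\cQ_{w+k}$. Hence $M$ increases at rate at most
\[
\beta\big[(\kappa+M)(n-M-Y)+(\kappa+Q)Y\big].
\]
Each increase lowers $\varphi_\kappa(M)$ by $1/(n\beta(\kappa+M))$. Fix $\tau\in[t_*,t_*+T]$ and let $\sigma=\min\{\zeta,\tau\}$. Dynkin's formula gives
\begin{align}\label{eq:dynkin}
\varphi_\kappa(z_0)-\E\varphi_\kappa(M(\sigma))\leq\E\int_0^\sigma\Big(1-\frac{M+Y}n+\frac2T\cdot\frac Yn\Big)dt .
\end{align}
This inequality expresses the cancellation: the nodes counted by $Y$ are already fresh, but they slow the fall of $\varphi_\kappa(M)$ by almost the same amount.

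After time $\sigma$, every node counted by $M+Y$ is reached from the sources or from the nodes counted at time $\sigma$. By the strong Markov property,
\begin{align}\label{eq:after}
\E\int_\sigma^\infty\Big(1-\frac{M+Y}n\Big)dt\geq\E\varphi_{\kappa+\nu}\big(M(\sigma)+Y(\sigma)\big).
\end{align}
By \eqref{eq:phi}, $\E\gamma_w=\varphi_\kappa(z_0)-\E\int_0^\infty(1-(M+Y)/n)\,dt$. Combining \eqref{eq:dynkin}, \eqref{eq:after} and \eqref{eq:phidiff}, we obtain
\[
\E\gamma_w\leq\frac2T\,\E\int_0^\sigma\frac Yn\,dt+C\,\E\,\frac{Y(\sigma)+1}{M(\sigma)+1}.
\]
By \eqref{eq:compare}, the last ratio is always at most $1$, and it is at most $4(Y(\tau)+1)/n$ when $\tau<\zeta$. Averaging over $\tau\in[t_*,t_*+T]$ and using \eqref{eq:zeta} and $1/n\leq f$ yields
\begin{align}\label{eq:averaged}
\E\gamma_w\leq\frac CT\,\E\int_0^{t_*+T}\frac Yn\,dt+Cf .
\end{align}

By Proposition~\ref{prop:account}, the nodes counted by $Y$ hold unreliable packets, and there are none after $\theta_w$. As $\theta_v\geq\theta_w$ for $v\geq w$, the versions below $w+J$ contribute at most $\bar u_w$ to the integral in \eqref{eq:averaged}. The remaining nodes lie in $\cQ_{w+J}$, and Proposition~\ref{prop:growth}(b) gives
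\[
\E Q_{w+J}(t)\leq\mu e^t(1+1/\lambda_E)^{-(J-k)}\leq\mu e^tf .
\]
Since $e^{t_*+T}\leq n$, their expected contribution is at most $\mu f$. Removing the conditioning completes the proof.
\end{Proof}

A centralized protocol can spend all of its unreliability on the versions with a slow start. When $\lambda_R>\lambda$, a local protocol cannot do so. The nodes outside $\cK_w$, which are the only ones that can gain, have no evidence of whether $R$ has transmitted since $s_w$. The next proposition makes this precise. Let $H_w(t)$ count the nodes outside $\cK_w(t)$ that hold a version in $[w,w+J)$. These nodes hold unreliable packets, so $n^{-1}\int H_w\,dt\leq\bar u_w$.

\begin{proposition}\label{prop:local}
Suppose that $\lambda_R>1$. There is a constant $C_1$ such that, with $h=\ln m+C_1\ln L$ and $B'_w=\{K_w(s_w+h)<m\}$, every local protocol satisfies
\[
\E\Big[\one_{B'_w}\,\frac1n\int H_w\,dt\Big]\leq\frac CL\,\E\bar u_w+Cf .
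\]
\end{proposition}

\begin{Proof}
Move the time origin to $s_w$ and write $H,K,B'$ for $H_w,K_w,B'_w$. Let $\cG$ be generated by the seed, the event, and all transmissions except those of $R$ after time $0$. Run the protocol a second time with those transmissions of $R$ deleted. Let $H^\circ(t)$ count the holders of versions in $[w,w+J)$ in this second run. It is $\cG$-measurable. By locality and induction over transmissions, a node outside $\cK_w(t)$ has the same history in both runs. Thus $H(t)$ counts exactly those holders of the second run that lie outside $\cK_w(t)$. Put
\[
t_1=\ln\frac{n}{e(j+1)},\qquad \Lambda=\frac1n\int_0^{t_1}H^\circ(t)\,dt .
\]

\textit{Comparing the two runs:} For a node $i$ and $t\leq t_1$,
\[
\Prob(i\notin\cK_w(t)\mid\cG)=\exp\Big(-\frac{\lambda_R}n\int_0^tN(u)\,du\Big).
\]
The integral exceeds $n$ only if $\sup_ue^{-u}N(u)\geq ne^{-t}$. By Proposition~\ref{prop:growth}(b), this has probability at most $e^{-j(1+t_1-t)}$. Hence $\E H^\circ(t)\leq e^{\lambda_R}\E H(t)+ne^{-j(1+t_1-t)}$. Also $H^\circ\leq Q_w$, so $\|H^\circ(t)\|_2\leq Ce^t$. Integrating these bounds gives
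\begin{align}\label{eq:Lambda}
\E\Lambda\leq C\,\E\bar u_w+f,\qquad\|\Lambda\|_2\leq C .
\end{align}

\textit{A slow start remains unlikely given $\cG$:} Let $r=(1+\lambda_R)/2$, so that $r>1$ and $\kappa-r\geq c$. Take $j$ independent copies of the transmissions of $R$ after time $0$, keeping everything in $\cG$ fixed. The size of the union of the $j$ resulting copies of $\cK_w$ is a $j\kappa$-process $Z$. The copies are conditionally independent given $\cG$, so
\[
\E\big[\Prob(K(t)\leq z\mid\cG)^j\big]\leq\Prob(Z(t)\leq jz).
\]
Apply Proposition~\ref{prop:growth}(a) with parameters $j\kappa$, $jr$ and $jz$, and take $j$th roots. For integers $0\leq z\leq n/(4j)$ we get
\begin{align}\label{eq:replica}
\big\|\Prob(K(t)\leq z\mid\cG)\big\|_j\leq C\big((1+z)e^{-t}\big)^r .
\end{align}
For $t\in[t_1-1,t_1]$, define $\xi_t=\E[\one_{B'}\,n/(1+K(t))\mid\cG]$. Use \eqref{eq:recip} with $\ell=\lfloor nL^{-C_2}\rfloor$, where $C_2\geq2$. By \eqref{eq:replica} and $e^{-t}\leq CL/n$,
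\[
\|\xi_t\|_j\leq C\,\frac n\ell\,(me^{-h})^r+Cne^{-rt}\ell^{r-1}\leq CL^{C_2-C_1r}+CL^{r-C_2(r-1)} .
\]
Choosing first $C_2$ and then $C_1$ large makes this at most $1/L$. Then $\E[\xi_t^2\one\{\xi_t>e/L\}]\leq e^{-(j-2)}\leq f^2$. By the Cauchy--Schwarz inequality, every random variable $W\geq0$ satisfies
\begin{align}\label{eq:CS}
\E[W\xi_t]\leq\frac eL\,\E W+f\|W\|_2 .
\end{align}

\textit{Splitting the integral:} Fix $t\in[t_1-1,t_1]$. Since $h=O(\sqrt L)$ and $t_1\geq L-O(\ln L)$, the event $B'$ is determined by time $t$. After $t$, all nodes counted by $K+H$ are reached from the sources or from those counted at time $t$. By \eqref{eq:phi} and \eqref{eq:phidiff}, the conditional mean of $n^{-1}\int_t^\infty H$, given the past at time $t$, is at most $C(H^\circ(t)+1)/(K(t)+1)$. The part of the integral before $t$ is at most $\Lambda$, and $\Prob(B'\mid\cG)\leq2\xi_t$. Hence, by \eqref{eq:CS} and \eqref{eq:Lambda},
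\[
\E\Big[\one_{B'}\frac1n\int_0^\infty H\Big]\leq C\,\E\Big[\xi_t\Big(\Lambda+\frac{H^\circ(t)+1}n\Big)\Big]\leq\frac CL\Big(\E\Lambda+\frac{\E H^\circ(t)}n\Big)+Cf .
\]
The average of $H^\circ(t)/n$ over $t\in[t_1-1,t_1]$ is at most $\Lambda$. The proposition now follows from \eqref{eq:Lambda}.
\end{Proof}

We turn to the protocols that meet these bounds. Fix integers $D\geq0$ and $k\geq1$. The nodes follow the gap rule with parameter $D$, but an unreliable packet is discarded by its first receiver unless its version is \emph{admitted}. Versions $v\leq D+k$ are never admitted. For $v>D+k$, let $I_v=[s_{v-D-k},s_{v-D})$. We use one of two gates:
\begin{itemize}
\item The \emph{silence gate} admits $v$ if $R$ made no transmission during $I_v$.
\item The \emph{burst gate}, with parameter $\varepsilon\in(0,1]$, admits $v$ if $I_v$ has length at most $2\varepsilon$.
\end{itemize}
Both protocols have depth at most $D$. The silence gate requires only that $U$ overhear $R$ and mark its own packets. The burst gate is local, because $U$ observes the event.

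\begin{proposition}\label{prop:gates}
Suppose that $D=0$, or that $\lambda_R>1$ and $D\leq L/b$. The silence gate gives
\[
x_R-x\geq(D+k)F,\qquad F\geq c\,e^{-bD-ak}.
\]
The burst gate gives
\[
x_R-x\geq(D+ke^{-2\lambda_R\varepsilon})F,\qquad F\geq c\,\varepsilon\,e^{-bD}(\lambda_E\varepsilon/k)^k .
\]
\end{proposition}

\begin{Proof}
Fix a node $i$ and a time $t$. Define $v_R$ and $v_U$ as in Proposition~\ref{prop:gap}, counting only admitted unreliable packets. As in that proof, $S_i=1$ exactly when $v_R<v_U-D$. In that case $X_i^R-X_i=v_U-v_R>D$, and otherwise $X_i^R=X_i$. If $S_i=1$ and $R$ was silent during $I_{v_U}$, then $v_U-v_R>D+k$.

The silence gate guarantees this silence. For the burst gate, condition on everything except the transmissions of $R$, which fixes $v_U$. The event $S_i=1$ then depends only on the transmissions of $R$ after $I_{v_U}$. Independently of these, $R$ is silent during $I_{v_U}$ with probability at least $e^{-2\lambda_R\varepsilon}$. This proves both bounds on $x_R-x$.

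To bound $F$, let $t$ be large and put $t_0=t-\ln n$. Let $w$ be the first version born after $t_0$, and let $v=w+D$. We have $S_i(t)=1$ if $v$ is admitted, $i\notin\cK_w(t)$, and a packet sent by $U$ during $[s_v,s_{v+1})$ is available to $i$. These three events are conditionally independent given the birth times and the transmissions between nodes.

By Proposition~\ref{prop:growth}(b) and Markov's inequality, $\int_0^{\ln n}N\leq4n$ with probability at least $3/4$. By part (c), $N(u)\geq e^{u-19}$ for all $u\leq\ln n$ with probability at least $1-e^{-2}$. Both hold with probability at least $1/2$, independently of the birth times. Take $\varepsilon=1$ for the silence gate, and restrict the birth times by
\[
s_w-t_0\leq\varepsilon,\qquad \Delta:=s_v-s_w\leq L-2,\qquad \tfrac12\leq s_{v+1}-s_v\leq1 .
\]
Then $s_{v+1}\leq t$, and $N(t-s)/n\geq ce^{-\Delta}$ for $s\in[s_v,s_{v+1})$. The second of the three events thus has conditional probability at least $e^{-4\lambda_R}$, and the third at least $ce^{-\Delta}$.

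The variables $t_0-s_{w-k}$, $s_w-t_0$, $\Delta$ and $s_{v+1}-s_v$ are independent. For $D\geq1$,
\[
\E[e^{-\Delta}\one\{\Delta\leq L-2\}]=e^{-bD}\,\Prob(\Delta'\leq L-2),
\]
where $\Delta'$ is a sum of $D$ independent exponential variables of rate $\lambda_E+1$. Its mean is at most $L/((\lambda_E+1)b)$, and $(\lambda_E+1)b>1$. By Markov's inequality, the expectation above is at least $ce^{-bD}$. This bound also holds for $D=0$.

Finally, $\Prob(s_w-t_0\leq\varepsilon)\geq c\varepsilon$. As $t\to\infty$, the variable $t_0-s_{w-k}$ converges in law to a sum $\Sigma$ of $k$ independent exponential variables of rate $\lambda_E$. Admission therefore contributes a factor of at least $e^{-\lambda_R}\E e^{-\lambda_R\Sigma}=e^{-\lambda_R-ak}$ for the silence gate. For the burst gate the factor is at least $\Prob(\Sigma\leq\varepsilon)\geq e^{-\lambda_E}(\lambda_E\varepsilon/k)^k$. Multiplying these bounds gives the claims about $F$.
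\end{Proof}

We can now determine the best saving. In both theorems the four rates are fixed and positive, and $L$, $a$ and $b$ are given by \eqref{eq:ab}.

\begin{theorem}\label{thm:main}
Let $D_*=\min\{D,L/b\}$. As $f\to0$, uniformly in $n\geq1/f$ and $D\in\{0,1,\ldots,\infty\}$,
\[
\Gamma_D(f)=f\Big(D_*+\frac{L-bD_*}{a}+O(\sqrt L)\Big).
\]
\end{theorem}

\begin{Proof}
\textit{Converse:} First take $k=0$, so that the protocol is arbitrary and $\gamma_w\leq\omega_w(d)$. With $d=\lceil(L+C\ln L)/b\rceil$ and $C$ large, Propositions~\ref{prop:tails} and~\ref{prop:account} give
\begin{align}\label{eq:all}
\Gamma_\infty(f)\leq f\big(L/b+O(\ln L)\big).
\end{align}
This settles the case $D\geq L/b$.

For $D<L/b$, take $T=\sqrt L$, $k=\lceil(L-bD+C_3\sqrt L)/a\rceil$ and $d=k+D$. Then $k\leq2L/b$ and $d\leq J$. On $B_w$ we have $\cM_w=\cK_w\supseteq\cK_{w+k}$, and all far packets lie in $\cQ_{w+k+D}$. Hence $\gamma_w\leq\omega_{w+k}(D)$ on $B_w$, and $\omega_{w+k}(D)$ is independent of $B_w$. Since $1/n\leq e^{-bD}$, Proposition~\ref{prop:tails} gives
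\[
\E[\gamma_w\one_{B_w}]\leq(Lm)^Ce^{-ak-bD}\leq f
\]
when the constant $C_3$ is large. Propositions~\ref{prop:account} and~\ref{prop:block} now yield
\begin{align}\label{eq:final}
x_R-x\leq f\big(D+k+CJ/T+C\big),
\end{align}
which is the required bound.

\textit{Achievability:} Set $D'=\min\{D,\lfloor(L-\sqrt L)/b\rfloor\}$ if $\lambda_R>\lambda$, and $D'=0$ otherwise. Put $L'=L-bD'\geq\sqrt L$. By Proposition~\ref{prop:gates}, the silence gate with parameters $D'$ and $k=\lfloor(L'-C)/a\rfloor$ has $F\geq f$ for a suitable $C$. Use this protocol with probability $f/F$, and otherwise ignore all unreliable packets. The mixture has unreliable fraction $f$ and saves at least $f(D'+k)$. If $\lambda_R>\lambda$, then $D'=D_*+O(\sqrt L)$, and the claim follows. If $\lambda_R\leq\lambda$, then $a=b$, and the claimed expression is $f(L/a+O(\sqrt L))$ for every $D$.
\end{Proof}

\begin{theorem}\label{thm:local}
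Suppose that $\lambda_R>\lambda$. As $f\to0$, uniformly in $n\geq1/f$ and $D\in\{0,1,\ldots,\infty\}$,
\[
\Gamma^{\rm loc}_D(f)=(1+o(1))\,f\,\min\Big\{D+\frac L{\ln L},\ \frac Lb\Big\}.
\]
\end{theorem}

\begin{Proof}
\textit{Converse:} By \eqref{eq:all}, it suffices to bound the saving by $f(D+(1+o(1))L/\ln L)$ when $D<L/b$. Take
\[
T=\ln^2L,\qquad k=\Big\lceil\frac{L}{\ln L-4\ln\ln L}\Big\rceil,\qquad d=k+D .
\]
The time $h$ of Proposition~\ref{prop:local} is $O(\ln^2L)$, so
\[
\Prob(s_{w+k}-s_w<h)\leq(e\lambda_Eh/k)^k\leq f .
\]
On the intersection of this event with $B_w$, we use $\gamma_w\leq\omega_{w+k}(0)$. This variable is independent of both events and has mean at most $C$, so the contribution to $\E\gamma_w$ is at most $Cf$.

On the rest of $B_w$, the event $B'_w$ occurs and $\gamma_w\leq n^{-1}\int H_w\,dt+\omega_w(J)$. Proposition~\ref{prop:tails} gives $\E\,\omega_w(J)\leq Cf$. With Proposition~\ref{prop:local}, we conclude that $\E[\gamma_w\one_{B_w}]\leq(C/L)\E\bar u_w+Cf$. Propositions~\ref{prop:account} and~\ref{prop:block} again yield \eqref{eq:final}. This time $k\sim L/\ln L$ and $J/T=o(L/\ln L)$.

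\textit{Achievability:} Let $D'$ and $L'$ be as in the preceding proof. Use the burst gate with parameters $D'$, $\varepsilon=1/\ln L$ and $k=\lfloor L'/(\ln L+2\ln\ln L)\rfloor$. Here $k\leq L$, and $k\to\infty$ uniformly in $D$. By Proposition~\ref{prop:gates},
\[
\ln(1/F)\leq bD'+k(\ln L+\ln\ln L+C)+\ln\ln L+C\leq L .
\]
Mixing as before, using the seed, gives a local protocol with unreliable fraction $f$. Its saving is at least
\[
(1-o(1))\,f\Big(D'+\frac{L-bD'}{\ln L}\Big)=(1-o(1))\,f\Big(D'+\frac L{\ln L}\Big).
\]
Since either $D'=D$ or $D'=(1-o(1))L/b$, the theorem follows.
\end{Proof}

The cases $D=0$ and $D=\infty$ give \eqref{eq:summary}. Theorem~\ref{thm:main} also shows that
\begin{align}\label{eq:loss}
\Gamma_\infty(f)-\Gamma_D(f)=f\Big[\Big(1-\frac ba\Big)\Big(\frac Lb-D\Big)^++O(\sqrt L)\Big].
\end{align}
If $\lambda_R\leq\lambda$, the silence gate removes rollback at no cost in the leading term. If $\lambda_R>\lambda$, every protocol that matches the saving of the gap rule to leading order needs depth at least $(1-o(1))L/b$, even with full knowledge of the network. The proofs use the fact that a node stores and relays a single packet. They do not determine $\Gamma^{\rm loc}_0$ for $\lambda_R\leq\lambda$, or the cost of limiting rollback when $f$ is of constant order or below $1/n$.

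\section{Numerical Evaluation}\label{sec:num}

Table~\ref{tab} lists the leading constants of Theorem~\ref{thm:main} for $\lambda_E=2$ and $\lambda_R=1$. They do not depend on $\lambda_U$. The entries are limits as $f\to0$ with $n\geq1/f$, computed from \eqref{eq:ab}; they are not estimates for a small network.

\begin{table}[h]
\centering
\caption{Limiting savings for $\lambda_E=2$ and $\lambda_R=1$.}\label{tab}
\begin{tabular}{c|c|c|c}
$\lambda$ & $\Gamma_\infty/(fL)$ & $\Gamma_0/(fL)$ & $\Gamma_0/\Gamma_\infty$\\\hline
$0.01$ & $200.5$ & $2.47$ & $0.012$\\
$0.1$ & $20.5$ & $2.47$ & $0.120$\\
$0.5$ & $4.48$ & $2.47$ & $0.550$\\
$\geq1$ & $2.47$ & $2.47$ & $1$
\end{tabular}
\end{table}

The row $\lambda=0.1$ has the rates used in the simulations of \cite{KU}. In the limit, the best centralized protocol without rollback retains $12\%$ of the saving of the gap rule at these rates. By \eqref{eq:loss}, the leading term of its saving grows by $0.88f$ for each permitted version of rollback, up to depth $20.5\ln(1/f)$. By Theorem~\ref{thm:local}, the share retained by local protocols without rollback tends to zero in each of the first three rows.

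\end{document}
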